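# One steplength parameter and the gap between the V-cycle and the two-grid method

Claude

*Autonomous unpublished manuscript*

## Summary

We ask how much of the gap between a symmetric Galerkin V-cycle and the two-grid method is removed by optimizing one steplength on the second finest grid. Suppose that the approximation property and a grid scaling condition hold, and let the number of smoothing steps tend to infinity. Then, uniformly in the number of levels, the modified V-cycle obeys the two-grid bound to leading order for a Chebyshev smoother, and up to a factor 1.03 for damped Jacobi. For the one-dimensional model problem with damped Jacobi we find the exact limits: the level-uniform contraction number, divided by that of the two-grid method, tends to 1.483… without the steplength and to 1 with it.

## 1. Introduction

In [8] Reusken inserts an optimized steplength into a V-cycle, on the second finest grid only. In his experiments this cheap modification performs like a W-cycle. His theory gives less. As the number $\nu$ of smoothing steps grows, the V-cycle bound of [1], [2] becomes $e$ times the two-grid bound, and the steplength lowers this factor to $\sqrt e$ ([8, Remark 4.5]). These are quotients of upper bounds. We ask what the true factors are, and in particular whether the second one is 1.

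The closest later work known to us is the following. In [3] nonlinear cycles, with steplengths or conjugate gradient steps on all levels, are compared with the V-cycle. For symmetric cycles the comparison concerns quadratic forms, and bounds the norm by the square root of the V-cycle contraction number. In [9] two-level methods with nonlinear coarse solvers are estimated in terms of the accuracy of the solver. For the linear V-cycle the best of the classical bounds that treat each pair of levels separately is McCormick's [5]; see [6], and [7] for two-sided Fourier estimates. From it Lottes [4] derives a bound asymptotic to $3C_A/\nu^2$ for Chebyshev smoothing, where $C_A$ is the approximation constant. He conjectures that optimized polynomials reduce the 3 to $\pi^2/4$.

We first reduce the nonlinear cycle to a linear one (Theorem 1). This holds for every convergent smoother, with its adjoint as post-smoother. If $\sigma$ is the two-grid contraction number and $\lambda$ is the larger of the V-cycle contraction numbers on the two finest levels, it gives the bound $\sigma+(\lambda-\sigma)/(2-\lambda)$.

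Next we assume the approximation property and a condition expressing that the mesh size is halved from level to level. We bound the V-cycle operator by a function of the frequency (Theorem 2). For $\nu\to\infty$ this replaces the factor $e$ by $1.483\ldots$ for Jacobi smoothing, and the factor 3 by at most 2 for a Chebyshev smoother. Combining the two theorems, we get for the modified cycle the factors 1.03 and 1 respectively (Theorem 3).

Finally we treat a one-dimensional model problem. There the V-cycle constants are attained, and the factor for the modified cycle is exactly 1 for both smoothers (Theorem 4).

## 2. The V-cycle combined with one steplength optimization

Let $U_0\subset U_1\subset\dots\subset U_k$, $k\ge1$, be finite dimensional real spaces with a common energy inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. This is the Galerkin setting, with the prolongations regarded as inclusions. Adjoints and operator inequalities refer to $(\cdot,\cdot)$.

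On $U_l$ let $P_l$ be the orthogonal projection onto $U_{l-1}$, and let $Q_l=I-P_l$. The pre-smoothing has error operator $S_l$ with $\|S_l\|<1$, and the post-smoothing has error operator $S_l^*$. The error operators of the two-grid method and the V-cycle are
$$T_l=S_l^*Q_lS_l,\qquad M_0=0,\quad M_l=S_l^*(Q_l+M_{l-1}P_l)S_l .$$
By induction $0\le T_l\le M_l$ and $\|M_l\|<1$.

The algorithm of [8] multiplies the result of the V-cycle on level $k-1$ by the number that minimizes the energy. A coarse error $z$ is thereby turned into
$$F(z)=z-\tau(I-M_{k-1})z,\qquad \tau=\frac{(z,(I-M_{k-1})z)}{\|(I-M_{k-1})z\|^2},$$
with $F(0)=0$. The error operator of the modified cycle and its contraction number are
$$G_k(v)=T_kv+S_k^*F(P_kS_kv),\qquad \|G_k\|=\sup_{\|v\|=1}\|G_k(v)\| .$$

**Lemma 2.1.** $\|G_k\|\ge\|T_k\|$.

*Proof.* The vector $F(z)$ is the orthogonal projection of $z$ onto the complement of $(I-M_{k-1})z$ (cf. [8, Lemma 2.2]). Hence $(G_k(v),v)=(T_kv,v)+\|F(P_kS_kv)\|^2$. □

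**Remark 2.2.** The steplength costs one matrix-vector product and two inner products on level $k-1$. The W-cycle operator lies between $0$ and $M_l$ on each level, by induction, so on level $k$ it differs from $T_k$ by at most $\|M_{k-1}\|^2$. In the limits below, the two-grid method may therefore be replaced by the W-cycle.

## 3. Comparison with a linear cycle

In this section $S,P,Q,T$ belong to level $k$, and $M=M_{k-1}$. For $r>0$ and $0\le\mu<4r/(1+r)$ define
$$q_r(\mu)=\frac{r(1+r)\mu}{4r-(1+r)\mu}=\frac{4r^2}{4r-(1+r)\mu}-r .$$
The second form shows that $q_r$ is convex and preserves operator inequalities.

**Theorem 1.** *Let $(1+r)\|M\|<4r$. If $S^*(Q+q_r(M)P)S\le rI$, then $\|G_k\|\le r$.*

*Proof.* Take unit vectors $x,y\in U_k$ and put $u=(x+y)/2$, $v=(y-x)/2$. Then $\|u\|^2+\|v\|^2=1$ and $(Tx,y)\le(Tu,u)$.

Let $z=PSx$ and $z'=PSy$. Let $\Pi$ be the orthogonal projection in $U_{k-1}$ onto the complement of $(I-M)z$, and let $D=(1+r)M$. Since $F(z)=\Pi z$,
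$$\begin{aligned}4r(F(z),z')&\le\|\Pi(z+rz')\|^2\le\|z+rz'-(1+r)(I-M)z\|^2\\&=\|D\,PSu+(2rI-D)PSv\|^2 .\end{aligned}$$
For $0\le d<4r$ we have $d(4r-d)+(2r-d)^2=4r^2$, so the Cauchy–Schwarz inequality gives
$$(d\alpha+(2r-d)\beta)^2\le4r^2\Big(\frac{d\alpha^2}{4r-d}+\beta^2\Big).$$
Applying this in an eigenvector basis of $M$, and using $\|PSv\|\le\|v\|$, we get
$$(F(z),z')\le(q_r(M)PSu,PSu)+r\|v\|^2 .$$
Hence $(G_k(x),y)\le(S^*(Q+q_r(M)P)Su,u)+r\|v\|^2\le r$. □

**Corollary 3.1.** *With $\sigma=\|T_k\|$ and $\lambda=\max(\|M_k\|,\|M_{k-1}\|)$,*
$$\sigma\le\|G_k\|\le\sigma+\frac{\lambda-\sigma}{2-\lambda}.$$

*Proof.* We may assume $\lambda>0$. Let $r$ be the right-hand side and $\vartheta=1/(2-\lambda)$. Then $\vartheta\lambda\le r\le\lambda$, so $(1+r)\lambda\le2r$. The inequality $q_r(\lambda)\le\vartheta\lambda$ is equivalent to $(r-1)((2-\lambda)r-\lambda)\le0$, which is true. By convexity $q_r(M)\le\vartheta M$. Therefore
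$$S^*(Q+q_r(M)P)S\le(1-\vartheta)T+\vartheta M_k\le rI .$$
Now use Theorem 1 and Lemma 2.1. □

**Remark 3.2.** The norm estimate $\|F(z)\|\le\lambda(2-\lambda)^{-1}\|z\|$ of [8] leads to the bound $\sigma+(1-\sigma)\lambda/(2-\lambda)$, which can exceed $\lambda$. Theorem 1 treats each eigenvalue $\mu$ of $M$ separately, and $q_r(\mu)\approx\mu/4$ when $\mu\ll r\ll1$. To exploit this we need to know at which frequencies $M$ is small.

## 4. The V-cycle with many smoothing steps

Let $L_l$ be the stiffness matrix and $W_l$ the symmetric positive definite matrix of the basic relaxation, for instance a multiple of the diagonal of $L_l$. The operator $X_l=W_l^{-1}L_l$ is symmetric, and $|v|_l=(X_l^{-1}v,v)^{1/2}$ is the norm defined by $W_l$.

**Assumption 4.1.** From now on there are constants $C_A>1$ and $C_B$ such that on all levels

- (A1) $\|v\|\le|v|_l$ for $v\in U_l$;
- (A2) $|Q_lv|_l^2\le C_A\|Q_lv\|^2$ for $v\in U_l$;
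- (A3) $\big|\,|v|_l-2|v|_{l-1}\big|\le C_B\|v\|$ for $v\in U_{l-1}$.

We write $\gamma=C_A-1$.

**Remark 4.2.** (A1) is the usual damping condition, and (A2) is the approximation property in the form [4, (12)]. Condition (A3) holds with $C_B=0$ if $|v|_l=c\,2^l\|v\|_{L^2}$.

It also holds for Jacobi relaxation with a fixed damping factor and linear elements on regularly refined plane triangulations, if the diffusion coefficients are constant on the coarsest triangles. Here $|v|_l^2=c\sum_K\sum_i a_{ii}^Kv(x_i^K)^2$, where $a^K$ is the element matrix and $x_i^K$ are the vertices of $K$. This expression makes sense for discontinuous functions too. A triangle and its four children have the same element matrix, up to ordering. So $|\bar v|_l=2|\bar v|_{l-1}$ for the mean $\bar v$ of $v$ on the coarse triangles, while both norms of $v-\bar v$ are $O(\|v\|)$.

**Smoothers.** Let $\nu$ be even and $S_l=p(X_l)$, where $p$ is one of the following polynomials of degree $\nu/2$. With each we associate a scale $\varepsilon$:

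- (J) $p(x)=(1-x)^{\nu/2}$, and $\varepsilon=1/\nu$;
- (C) $p(\sin^2\varphi)=\sin(\nu\varphi)/(\nu\tan\varphi)$, and $\varepsilon=1/\nu^2$.

Case (J) is damped Jacobi or Richardson smoothing. Case (C) is a Chebyshev smoother with zeros $\sin^2(i\pi/\nu)$, $1\le i\le\nu/2$. It is a variant of the one in [4] that vanishes at $x=1$.

We use the frequency variable $t=x/(\varepsilon(1-x))\in(0,\infty]$. For a function $f$ of $t$, the symbol $f(Z_l)$ denotes the corresponding function of $X_l$. Put $s_\nu(t)=p(x)^2$ and $w_\nu(t)=ts_\nu(t)$; both vanish at $t=\infty$. Then
$$\begin{aligned}\text{(J)}\quad&s_\nu(t)=(1+t/\nu)^{-\nu}\to s(t)=e^{-t},\\ \text{(C)}\quad&s_\nu(t)=t^{-1}\sin^2\!\big(\nu\arctan(\sqrt t/\nu)\big)\to s(t)=t^{-1}\sin^2\!\sqrt t ,\end{aligned}$$
uniformly on bounded sets as $\nu\to\infty$. Let $w=ts$ and $\eta=\max w$, so that $\eta=1/e$ in case (J) and $\eta=1$ in case (C). In both cases $s_\nu<1$, $w_\nu\le1$ and $\sup w_\nu\to\eta$.

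All terms $o(1)$ refer to $\nu\to\infty$. They are uniform in the number of levels and in the hierarchy, for given $C_A$ and $C_B$.

**Lemma 4.3.** *$T_l\le\gamma\varepsilon\,w_\nu(Z_l)$. In particular $\|T_l\|\le(\eta+o(1))\gamma\varepsilon$.*

*Proof.* Let $Y_l=X_l^{-1}-I\ge0$, whose eigenvalues are $y=1/(\varepsilon t)$. By (A2), $\|Y_l^{1/2}Q_l\|^2\le\gamma$, so $Y_l^{1/2}Q_lY_l^{1/2}\le\gamma I$. Since $p(1)=0$, we can write $S_l=Y_l^{1/2}\psi(Y_l)$ with $\psi^2=\varepsilon w_\nu$. The inequality follows. □

The V-cycle will be described by the function
$$m(t)=\sum_{j\ge0}4^jt\prod_{i=0}^js(4^it),\qquad \Phi=\sup_{t>0}m(t)\ge\eta .$$
Since $s(t)\le\min(1,1/t)$, the series converges locally uniformly on $(0,\infty)$. It satisfies
$$m(t)=s(t)\,(t+m(4t)),\tag{1}$$
and its partial sums arise by iterating (1), starting from the zero function.

**Lemma 4.4.**

(a) *In case (J), $\Phi=0.5456\ldots$, so $\Phi/\eta=1.483\ldots$. Moreover $m(t)\le(t+0.1)e^{-t}$ for $t\ge1$.*

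(b) *In case (C), $m\le1+s$ and $1.29<\Phi\le2$.*

*Proof.* (a) Induction on the partial sums gives $m\le1$, hence $m(t)\le(1+t)e^{-t}$. For $t\ge1$ we get $m(4t)\le5e^{-4}<0.1$. Then (1) gives the stated bound, and in particular $m(t)<0.41$ for $t\ge1$.

Define $\Psi(t)=\sum_{j\in\mathbb Z}4^jt\exp(-4^{j+1}t/3)$. Then $m(t)\le e^{t/3}\Psi(t)$, and $m(4^{-n}t)\to\Psi(t)$ as $n\to\infty$. The function $\Psi$ is periodic in $\ln t$, and its Fourier coefficients are Gamma integrals:
$$\Psi(t)=\frac{3}{4\ln4}\sum_{n\in\mathbb Z}\Gamma(1+iy_n)\,(4t/3)^{-iy_n},\qquad y_n=\frac{2\pi n}{\ln4}.$$
From $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$ we find $|\Gamma(1+iy_1)|=0.004318\ldots$ and $\sum_{n\ge2}|\Gamma(1+iy_n)|<5\cdot10^{-6}$. Thus $0.54567<\max\Psi<0.54570$.

For $t\le1$ it follows that $m(t)<e^{-1/4}\le x/(e^x-1)$, where $x=t/4$. By (1) this means $m(t/4)\ge m(t)$. Iterating gives $m(t)\le\Psi(t)$ for $t\le 1$. Hence $\Phi=\max\Psi$.

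(b) We have $s(4t)=s(t)(1-w(t))$. If a partial sum is at most $1+s$, the next one is at most $w+s+s^2(1-w)\le1+s$. Finally $m(1)\ge\sin^21\,(1+\sin^22)>1.29$. □

The next lemma carries a function of the frequency from one level to the next. It is a weighted form of the standard argument for norm resolvent convergence. The weight vanishes at $t=0$, which prevents errors from accumulating over the levels.

**Lemma 4.5.** *Let $f\ge0$ be continuous on $[0,\infty]$ and differentiable at $0$, and let $\beta>0$. Put $\chi(t)=4t/(1+4t)$. For $\nu\ge\nu_0(f,\beta,C_A,C_B)$ and all $l\ge1$,*
$$f(Z_{l-1})P_l\le f(4Z_l)+\beta\chi(Z_l).$$

*Proof.* Put $[v]_l=(Y_lv,v)^{1/2}$. Then $0\le|v|_l-[v]_l\le\|v\|$ and $[Q_lv]_l\le\gamma^{1/2}\|v\|$. With (A3) this yields
$$\big|[v]_l-2[P_lv]_{l-1}\big|\le(C_B+2+\gamma^{1/2})\|v\|\qquad(v\in U_l).$$
Define
$$H=(I+\tfrac14\varepsilon Y_l)^{-1}=\chi(Z_l),\qquad \tilde H=(I+\varepsilon Y_{l-1}P_l)^{-1}.$$
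The norms $(H^{-1}v,v)^{1/2}$ and $(\tilde H^{-1}v,v)^{1/2}$ are at least $\|v\|$, and by the last estimate they differ by $O(\sqrt\varepsilon)\|v\|$. Hence $\tilde H=H^{1/2}KH^{1/2}$ with $\|K-I\|=O(\sqrt\varepsilon)$. For each fixed $j\ge1$,
$$\tilde H^j-H^j=H^{1/2}\big(K(HK)^{j-1}-H^{j-1}\big)H^{1/2},\tag{2}$$
and the middle factor is $O(\sqrt\varepsilon)$.

Let $g(x)=f(x/(1-x))$ on $[0,1]$. Then $g(H)=f(4Z_l)$ and $g(\tilde H)=f(Z_{l-1})P_l+f(\infty)Q_l$. Since $(g(x)-g(0))/x$ extends continuously to $[0,1]$, there is a polynomial $g_0$ with $|g(x)-g_0(x)|\le\beta x/6$. For large $\nu$ we have $\tilde H\le2H$, and (2) gives $g_0(\tilde H)-g_0(H)\le\beta H/2$. So $g(\tilde H)-g(H)\le\beta H$. □

For $0<\delta\le1/6$ define
$$f_\delta(t)=\min\big\{\,m(t)+\delta^2/t+\delta^3t,\ \ \Phi+5\delta-\min(t,4\delta)\,\big\}.$$
This function is affine near $0$ and constant near $\infty$. We have $m\le f_\delta\le\Phi+5\delta$, and $f_\delta\to m$ locally uniformly on $(0,\infty)$ as $\delta\to0$.

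**Theorem 2.** *Let Assumption 4.1 hold, with smoother (J) or (C). For $\nu\ge\nu_0(\delta,C_A,C_B)$ and all $l$,*
$$M_l\le\gamma\varepsilon\,f_\delta(Z_l).$$
*In particular $\|M_l\|\le(\Phi+o(1))\gamma\varepsilon$.*

*Proof.* Write $f=f_\delta=\min\{a,b\}$, in the order displayed. We first show that
$$s(t)(t+f(4t))<f(t)\qquad(0<t<\infty).\tag{3}$$
By (1) and $w\le1$, the left side is at most $m(t)+\delta^2/(4t)+4\delta^3$. This is less than $a(t)$, because $3\delta^2/(4t)+\delta^3t\ge\sqrt3\,\delta^{5/2}>4\delta^3$. For $t\ge\delta$ it is also less than $\Phi+\delta\le b(t)$. For $t\le\delta$ we use instead
$$t+f(4t)\le t+b(4t)=b(t)-2t .\tag{4}$$
This proves (3).

Next we find $\beta\in(0,\frac12]$ such that, for large $\nu$,
$$w_\nu(t)+s_\nu(t)\big(f(4t)+\beta\chi(t)\big)\le f(t)\qquad(0<t\le\infty).\tag{5}$$
Choose $t_0\le\delta$ with $f=b$ on $(0,t_0]$. There (5) follows from (4), since $\chi(t)\le4t$. Choose $t_1\ge8/\delta$ with $f=\Phi+\delta$ on $[t_1,\infty]$. There the left side of (5) is at most $\eta+o(1)+4/t_1$, which is less than $\Phi+\delta$ for large $\nu$. On $[t_0,t_1]$, (5) follows for small $\beta$ from (3) and uniform convergence.

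The assertion is true for $l=0$. If it holds for $l-1$, then Lemmas 4.3 and 4.5 and (5) give
$$M_l\le\gamma\varepsilon\big[w_\nu(Z_l)+s_\nu(Z_l)\big(f(4Z_l)+\beta\chi(Z_l)\big)\big]\le\gamma\varepsilon f(Z_l).\qquad\square$$

**Remark 4.6.** To leading order the bounds in [2] and [4] are $C_A/\nu$ and $3C_A/\nu^2$. With (A3) added, Theorem 2 gives $0.546\,\gamma/\nu$ for (J) and at most $2\gamma/\nu^2$ for (C). The latter is also below the value $(\pi^2/4)C_A/\nu^2$ conjectured in [4] for optimized polynomials. The change from $C_A$ to $\gamma$ is elementary, and we make it so that the constants are attained in Section 6.

## 5. Steplength optimization with many smoothing steps

Put $r_0=1.03/e$ in case (J) and $r_0=1$ in case (C). In both cases $\eta\le r_0$ and $\Phi\le2r_0$. Let $q(\mu)=r_0\mu/(4r_0-\mu)$.

**Lemma 5.1.** *For all $t>0$, $\ w(t)+s(t)\,q(m(4t))\le r_0$.*

*Proof.* Case (C). Write $\theta=\sqrt t$, $a=1-w=\cos^2\theta$ and $\mu=m(4t)$. The assertion is equivalent to $\mu(a+s)\le4a$. We use the inequality $s\le1-w/3$, that is, $\sin^{-2}\theta\ge\theta^{-2}+\frac13$. For $\theta<\pi$ it follows from the Laurent series of $\sin^{-2}\theta$, whose coefficients are nonnegative, and for $\theta\ge\pi$ it is obvious.

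If $\theta\le\pi/4$, then $a\ge\frac12$, and $\mu\le1+sa$ by Lemma 4.4(b). Hence
$$4a-\mu(a+s)\ge4a-\tfrac19(3+2a+a^2)(2+4a)=\tfrac29(1-a)(2a^2+7a-3)\ge0 .$$
If $\theta\ge\pi/4$, then $m(16t)\le1+\pi^{-2}<\frac98$. By (1), $\mu=a(4w+s\,m(16t))$. Hence
$$\mu(a+s)\le\tfrac{a}{12}(9+29w)(3-2w)\le\tfrac a{12}\big(27+\tfrac{69^2}{232}\big)\le4a .$$

Case (J). We must show that $q(m(4t))\le r_0e^t-t$. By Lemma 4.4(a), the left side is at most $q(0.546)$. For $t\ge\frac14$ it is also at most the decreasing function $q((4t+0.1)e^{-4t})$. The right side decreases on $[0,0.88]$, and its global minimum is $\ln1.03$. Table 1 gives the resulting bounds, in units of $10^{-4}$, on the interval from each listed point to the next. The last interval is $[0.88,\infty)$.

**Table 1.**

| left end | 0 | .25 | .45 | .55 | .64 | .71 | .76 | .80 | .84 | .88 |
|---|---|---|---|---|---|---|---|---|---|---|
| left side $\le$ | 2134 | 1381 | 991 | 766 | 595 | 485 | 417 | 370 | 327 | 289 |
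| right side $\ge$ | 2365 | 1442 | 1067 | 786 | 607 | 502 | 432 | 377 | 335 | 295 |

The inequality holds on every interval. □

**Theorem 3.** *Let Assumption 4.1 hold. As $\nu\to\infty$, uniformly in $k$,*
$$\text{(J)}\quad\|G_k\|\le(1.03+o(1))\frac{\gamma}{e\nu},\qquad\qquad\text{(C)}\quad\|G_k\|\le(1+o(1))\frac{\gamma}{\nu^2}.$$

*Proof.* Fix $R>r_0$. We verify the hypotheses of Theorem 1 for $r=\gamma\varepsilon R$ and large $\nu$.

Take $\delta$ with $\Phi+5\delta\le3r_0$. By Theorem 2, $(1+r)\|M_{k-1}\|<4r$ for large $\nu$. Uniformly for $0\le\mu\le3r_0$,
$$\frac{q_r(\gamma\varepsilon\mu)}{\gamma\varepsilon}=\frac{R\mu}{4R-\mu}+o(1)\le q(\mu)+o(1).$$
Apply $q_r$ to the inequality of Theorem 2 on level $k-1$. Then use Lemma 4.5 for $q\circ f_\delta$, together with Lemma 4.3. This gives
$$\|S_k(Q_k+q_r(M_{k-1})P_k)S_k\|\le\gamma\varepsilon\Big(\sup_t\big[w_\nu(t)+s_\nu(t)\,q(f_\delta(4t))\big]+o(1)\Big).$$
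Choose $0<t_0<t_1$ such that $t_0$ and $3r_0/t_1$ are less than $(R-r_0)/2$. We estimate the bracket in three ranges.

- For $t\le t_0$ it is at most $t_0+q(\Phi+5\delta)$, and $q(\Phi)\le q(2r_0)=r_0$.
- For $t\ge t_1$ it is at most $\eta+o(1)+3r_0/t_1$.
- On $[t_0,t_1]$ it tends uniformly to the left side in Lemma 5.1 as $\delta\to0$ and $\nu\to\infty$.

Taking first $\delta$ small and then $\nu$ large, the norm above is at most $r$. Hence $\|G_k\|\le\gamma\varepsilon R$. □

## 6. The one-dimensional model problem

Let $U_l$ consist of the continuous piecewise linear functions on $[0,1]$ with mesh size $h_l=2^{-l-1}$ that vanish at the end points, and let $\|v\|^2=\int(v')^2$. For a given $\gamma>0$ take
$$L_l=h_l^{-1}\operatorname{tridiag}(-1,2,-1),\qquad W_l=L_l+\gamma h_l^{-1}\operatorname{tridiag}(1,2,1).$$
For $\gamma=1$ this is Jacobi relaxation with damping $\frac12$, the example used in [2, Chapter 2] and in [8]. In terms of the nodal values $v_i$,
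$$|v|_l^2=\|v\|^2+\gamma h_l^{-1}\sum_i(v_i+v_{i+1})^2=4\gamma h_l^{-2}\!\int v^2+(1-\gamma/3)\|v\|^2 .$$
The projection $P_l$ is nodal interpolation, so $Q_lv$ vanishes at every second node. The first formula therefore gives (A1), and (A2) with $C_A=1+\gamma$. The second gives $|v|_l^2-4|v|_{l-1}^2=(\gamma-3)\|v\|^2$ on $U_{l-1}$, and hence (A3) with $C_B=|\gamma-3|/3$.

We write $\hat T$, $\hat M$, $\hat G$ for $T_k$, $M_k$, $G_k$ divided by $\gamma\varepsilon$, and $Z=Z_k$.

**Lemma 6.1.** *Let $E$ be the spectral projection of $Z$ for a fixed compact interval in $(0,\infty)$. Then*
$$E\hat TE=w(Z)E+o(1),\qquad E\hat ME\ge m(Z)E-o(1)I .$$

*Proof.* Let $e_\theta$ be the normalized vector with nodal values proportional to $\sin(i\theta)$, where $\theta\in\pi h_l\mathbb Z\cap(0,\pi)$. These vectors form an orthonormal eigenvector basis of $X_l$, with frequencies $t(\theta)=\tan^2(\theta/2)/(\gamma\varepsilon)$.

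For $\theta<\pi/2$, the operator $Q_l$ maps $(\sin i\theta)_i$ to $\sin^2(\theta/2)\,(\sin i\theta+\sin i(\pi-\theta))_i$. So $Q_le_\theta$ lies in the span of $e_\theta$ and $e_{\pi-\theta}$ and has norm $\sin(\theta/2)$. Also, $P_le_\theta$ is $\cos(\theta/2)$ times the vector $e_{2\theta}$ of level $l-1$.

Expanding the recursion gives $M_k=\sum_{j=0}^{k-1}B_j^*B_j$ and $T_k=B_0^*B_0$, where
$$B_j=Q_{k-j}S_{k-j}\,(P_{k-j+1}S_{k-j+1})\cdots(P_kS_k).$$
Fix $J$. On the range of $E$ we have $\theta=O(\sqrt\varepsilon)$, so $2^J\theta<\pi/2$ for large $\nu$. This forces $k>J$ unless $E=0$. For each $j\le J$ the vectors $B_je_\theta$ are then mutually orthogonal, and
$$\|B_je_\theta\|^2=\sin^2(2^{j-1}\theta)\prod_{i=0}^js_\nu(t(2^i\theta))\prod_{i=0}^{j-1}\cos^2(2^{i-1}\theta).$$
Divided by $\gamma\varepsilon$, this differs by $o(1)$ from the $j$th term of $m(t(\theta))$. The terms with $j>J$ are positive semidefinite, and $J$ is arbitrary. □

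For Jacobi smoothing we need one more scalar inequality.

**Lemma 6.2.** *In case (J), let $(\mu,w,s)$ be either $(m(4t),te^{-t},e^{-t})$ with $t>0$, or $(\mu,0,1)$ with $0\le\mu\le0.55$. For real $\rho$ put $y=s(\mu-\rho)$ and $b=e^{-1}-\frac32(\rho-m(4))$. Then*
$$(w+y)^2-2by\le e^{-2}.$$

*Proof.* Put $\omega=ew$, $a=1-\omega$ and $d=\frac32e(\mu-m(4))$. Substituting $\rho=\mu-y/s$, we find that $e^2$ times the left side equals
$$\omega^2+2(d-a)ey-(3/s-1)(ey)^2 .$$
Maximizing over $y$, it suffices to prove
$$|d-a|\le R:=\big((3/s-1)(1-\omega^2)\big)^{1/2}.$$
Since $e\,m(4)=0.1991\ldots$, we always have $-0.3\le d\le1.95$. This settles the triples $(\mu,0,1)$, for which $a=1$ and $R^2=2$.

For the other triples we use
$$m(z)=\sum_{j\ge0}4^jz\exp\big(-(4^{j+1}-1)z/3\big).$$
Each term decreases for $z\ge1$ and is convex for $z\ge2$. The terms with $j\ge1$ decrease for $z\ge\frac15$.

*The range $t\ge\frac32$.* Here $d\le0$, so $|d-a|\le1.3$, while $R^2\ge(3e^{3/2}-1)(1-\frac9{4e})>2$.

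*The range $\frac12\le t\le\frac32$.* The function $d(t)$ is convex and decreasing, with $d(1)=0$ and $d(\frac12)<0.81$. So $d$ has the sign of $1-t$, and $|d|\le1.62|1-t|$. Moreover
$$-2\ln\omega=2(t-1-\ln t)\ge(1-t)^2/\max(1,t),$$
and $1-e^{-x}\ge\frac78x$ on $[0,\frac14]$. For $t\le1$ we have $a\le1-t$, so $|d-a|\le1.62(1-t)$, while $R^2\ge3.4(1-t)^2$. For $t\ge1$ we have $a\le-\ln\omega\le(t-1)/4$, so $|d-a|\le1.87(t-1)$, while $R^2\ge4.1(t-1)^2$.

*The range $t\le\frac12$.* Here $0.175\le a\le1$, so $R^2\ge2a(2-a)\ge(a+0.3)^2$. This gives $a-d\le R$. The inequality $d\le a+R$ is checked in Table 2. The bounds for $m(4t)$ come from Lemma 4.4(a), except for the second one. For that one we bound the first term of the series by $1/e$ and evaluate the other terms at $z=0.6$. The bounds for $a+R$ use $s$ at the left end and $\omega$ at the right end of the interval.

**Table 2.**

| $t$ | $(0,.15]$ | $[.15,.25]$ | $[.25,.4]$ | $[.4,.5]$ |
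|---|---|---|---|---|
| $m(4t)\le$ | 0.55 | 0.488 | 0.405 | 0.344 |
| $d\le$ | 1.95 | 1.70 | 1.36 | 1.11 |
| $a+R\ge$ | 1.97 | 1.80 | 1.42 | 1.23 |

This covers all cases. □

**Theorem 4.** *For the model problem, with any $\gamma>0$ and smoother (J) or (C), the following limits hold as $\nu\to\infty$:*
$$\frac{\sup_k\|T_k\|}{\gamma\varepsilon}\to\eta,\qquad\frac{\sup_k\|M_k\|}{\sup_k\|T_k\|}\to\frac\Phi\eta,\qquad\frac{\sup_k\|G_k\|}{\sup_k\|T_k\|}\to1 .$$

*Proof.* For fixed $\nu$ the frequencies $t(\theta)$ become dense as $k\to\infty$. So the first two limits follow from Lemma 4.3, Theorem 2 and Lemma 6.1. In case (C) the third follows from Lemma 2.1 and Theorem 3. It remains to prove $\|\hat G\|\le e^{-1}+o(1)$ in case (J).

Fix $0<\xi<1$. Let $t_0=\xi^2$, and choose $t_1>1$ such that $(t+1)s_\nu(t)\le\xi^2$ for all $t>t_1$ and $\nu\ge4$. Let $E_0,E_1,E_2$ be the spectral projections of $Z$ for $(0,t_0)$, $[t_0,t_1]$ and $(t_1,\infty]$. We use the fact that $\|AE\|^2\le\|EAE\|$ if $0\le A\le I$ and $E$ is an orthogonal projection.

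Take $\delta$ small and then $\nu$ large. Theorem 2 gives $\|M_l\|\le0.55\gamma\varepsilon$ for all $l$, and $0\le f_\delta(Z)-\hat M\le I$. By Lemma 6.1, the compression of $f_\delta(Z)-\hat M$ to the range of $E_1$ has norm at most $\xi^2$. Hence $\hat ME_1=m(Z)E_1+O(\xi)$. From $\hat M\le(w_\nu+s_\nu)(Z)$ we get $\hat ME_2=O(\xi)$.

In the same way, $0\le\hat T\le w_\nu(Z)$ and Lemma 6.1 give $\hat TE_1=w(Z)E_1+O(\xi)$ and $\hat T(E_0+E_2)=O(\xi)$. Finally, $D:=S_kP_kS_k$ equals $s_\nu(Z)-T_k$. Since $m$, $w$ and $s$ are at most $\xi^2$ beyond $t_1$, the symmetric operators $\hat M$, $\hat T$, $D$ differ by $O(\xi)$ from
$$M'=m(Z)(I-E_0)+E_0\hat ME_0,\qquad T'=w(Z)(I-E_0),\qquad D'=s(Z)(I-E_0)+E_0 .$$
These three operators commute. By (1), their joint eigenvalues are $(w+s\mu,\,w,\,s)$ with $(\mu,w,s)$ as in Lemma 6.2.

Now let $\|x\|=1$ and $z=P_kS_kx$. Put $\rho=(M_{k-1}z,z)/(\gamma\varepsilon\|z\|^2)\in[0,0.55]$, or $\rho=0$ if $z=0$. The steplength is $\tau=1+\gamma\varepsilon\rho+O(\varepsilon^2)$, so $F(z)=M_{k-1}z-\gamma\varepsilon\rho z+O(\varepsilon^2)$. Therefore
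$$\hat G(x)=(\hat M-\rho D)x+O(\varepsilon),\qquad\big((\hat M-\hat T-\rho D)x,x\big)=0 .$$
With $b$ as in Lemma 6.2, which depends only on $\rho$, we conclude that for large $\nu$
$$\|\hat G(x)\|^2=\Big(\big[(M'-\rho D')^2-2b(M'-T'-\rho D')\big]x,x\Big)+O(\xi)\le e^{-2}+O(\xi).$$
The constants are independent of $k$, $x$ and $\xi$, and $\xi$ was arbitrary. □

**Remark 6.3.** For the model problem with Jacobi smoothing, the true values of the limits $e$ and $\sqrt e$ of [8, Remark 4.5] are thus $1.483\ldots$ and $1$. The first is already visible at $\nu=4$. Table 7 of [8] reports a reduction of smooth errors by $17.6\cdot10^{-4}$ in three V-cycles. Per cycle this is about $1.45$ times the two-grid value $1/12$.

**Remark 6.4.** A steplength on a lower level cannot close the gap. If it is placed on level $k-2$ or below, the argument of Lemma 2.1 shows that the error operator $G$ satisfies $(G(v),v)\ge\|B_0v\|^2+\|B_1v\|^2$. Take $t=\frac13$ in the proof of Lemma 6.1. For Jacobi smoothing, the last quotient in Theorem 4 then has lower limit at least $\frac13e^{2/3}+\frac43e^{-2/3}>1.33$.

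**Remark 6.5.** We have not determined the best factor for Jacobi smoothing over all hierarchies satisfying Assumption 4.1. By Theorems 3 and 4 it lies between 1 and 1.03. Theorems 2–4 are asymptotic in $\nu$ and do not cover the Gauss–Seidel experiments of [8]. For a fixed number of smoothing steps, and for symmetric cycles with Gauss–Seidel smoothing, the results that apply are Theorem 1 and Corollary 3.1.

## References

[1] D. Braess, W. Hackbusch: A new convergence proof for the multigrid method including the V-cycle. SIAM J. Numer. Anal. 20, 967–975 (1983).

[2] W. Hackbusch: Multi-Grid Methods and Applications. Springer, Berlin (1985).

[3] X. Hu, P. S. Vassilevski, J. Xu: Comparative convergence analysis of nonlinear AMLI-cycle multigrid. SIAM J. Numer. Anal. 51 (2013); arXiv:1202.1987.

[4] J. Lottes: Optimal polynomial smoothers for multigrid V-cycles. Numer. Linear Algebra Appl. 30 (2023); arXiv:2202.08830.

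[5] S. F. McCormick: Multigrid methods for variational problems: general theory for the V-cycle. SIAM J. Numer. Anal. 22, 634–643 (1985).

[6] A. Napov, Y. Notay: When does two-grid optimality carry over to the V-cycle? Numer. Linear Algebra Appl. 17, 273–290 (2010).

[7] A. Napov, Y. Notay: Smoothing factor, order of prolongation and actual multigrid convergence. Numer. Math. 118, 457–483 (2011).

[8] A. Reusken: Steplength optimization and linear multigrid methods. Numer. Math. 58, 819–838 (1991).

[9] X. Xu: Convergence analysis of two-level methods with general coarse solvers. arXiv:2111.04189 (2021).
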